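# The Price of Agreement: Sharp Regret Rates for Averaging Regular Newsvendor Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected regret of the Policy Averaging Approach (PAA) of Cui, Hall, Shi and Su. The PAA combines $m$ newsvendor policies, using weights in $[-W,1+W]$ that sum to one and are chosen by leave-one-out cross-validation from $t$ observations. We work in their regime $W\to\infty$, $W=o(\sqrt t)$. Demand satisfies standard density and moment conditions, and the candidates are linear in $k$ bounded features and depend smoothly on the data.

Suppose that the candidates are all consistent, so that each has regret $O(1/t)$. Under two nondegeneracy conditions, the PAA has regret of exact order $\sqrt W/t$ if $m=k+1$, $(\log W)/t$ if $m=k$ or $m=k+2$, and $1/t$ otherwise. Hence averaging can be worse than the *worst* candidate by an unbounded factor, however slowly $W$ grows.

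Without features, we find the leading constant for two consistent candidates, including the pair formed by a well-specified model and sample average approximation (SAA). Adding a wrong constant order to this pair removes the divergence, and the PAA then has exactly the asymptotic regret of SAA.

**Keywords:** policy averaging; newsvendor problem; cross-validation; negative weights; regret lower bounds.

## 1 Introduction to the Regret of Policy Averaging

Methods that combine decision rules by cross-validation differ in the weights that they permit. One group requires nonnegative weights. It includes stacked regression (Breiman, 1996) and jackknife model averaging for means and quantiles (Hansen and Racine, 2012; Lu and Su, 2015). A second group permits negative weights, so that the combination can leave the range of the candidates (Le and Clarke, 2017). The Policy Averaging Approach (PAA) of Cui et al. (2025) belongs to the second group. Its weight bounds grow with the sample size $t$, at any rate slower than $\sqrt t$.

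Cui et al. (2025) give two kinds of asymptotic guarantee. Their Propositions 1 and 6 state that the limiting expected cost of the PAA is at most that of every candidate. Their Propositions 2 and 7 state that the PAA converges to an optimal policy when the limits of the candidates are sufficiently diverse. However, all consistent policies have the same limiting cost. Such policies are distinguished by their *regret*, the expected cost in excess of the optimum, which is typically of order $1/t$. We ask how much of these guarantees survives on that scale.

The obstacle is agreement between candidates. Cross-validation charges each candidate a small penalty for its sensitivity to the data. A large positive weight on one candidate and a large negative weight on another turn the difference between their penalties into an apparent gain. This position is usually unattractive, because it also moves the order quantity. On a sample where the two candidates nearly agree, it becomes attractive, and the PAA enlarges it until the order is far from both. Such samples are rare, but they can dominate the expected regret.

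Our analysis draws on several earlier ideas. The interpretation of leave-one-out cost as a penalized training cost is due to Stone (1977). Claeskens et al. (2016) explain how estimated weights can damage a forecast combination, and Radchenko et al. (2023) study the negative weights that arise between similar forecasts. The inverse Gaussian moments behind our rates also determine the dimension threshold of James and Stein (1961) and the double descent peak of least squares (Belkin et al., 2020). Ando and Komaki (2023) and Chen et al. (2026) find double descent in model averaging when the model dimension is comparable to the sample size. Here, the number of features $k$ and the number of candidates $m$ are fixed while $t\to\infty$. We are not aware of earlier sharp rates for cross-validated averaging of consistent policies in terms of the weight bound $W$.

We make three contributions, under the conditions of Section 2.

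1. For two consistent candidates without features, we find the exact coefficient of $\sqrt W/t$ in the regret. It is positive for the normal model combined with sample average approximation under normal demand.
2. For nondegenerate regular candidates whose limits do not affinely span the policy space, we prove matching upper and lower bounds for every $k$ and $m$. Some candidates may be misspecified, provided that an affine combination of the limits is optimal. The rate $1/t$ fails exactly when $m\in\{k,k+1,k+2\}$.
3. When the limits do span the policy space, we show that the PAA is equivalent to empirical risk minimization to first order.

Section 2 specifies the demand model and the candidates. Section 3 states the results, and Section 4 evaluates them in two examples. Section 5 considers other weight bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2 Candidate Policies for the Newsvendor Problem

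The data $D_t=\{(d_j,x_j)\}_{j=1}^t$ are independent copies of a demand $d$ and a feature vector $x\in\mathbb R^k$. We write $D_{-j}$ for the data without observation $j$. A policy $q\in\mathbb R^k$ orders $x'q$, as in Ban and Rudin (2019). This form includes the polynomial policies of Cui et al. (2025). The *i.i.d. demand case* is $k=1$, $x\equiv1$.

For overage and underage costs $c_o,c_u>0$, let
$$C(z)=c_o\max(z,0)+c_u\max(-z,0),\qquad R(q)=\mathbb E\,C(x'q-d),\qquad \tau=\frac{c_u}{c_o+c_u}.$$
Throughout, $q^*$ minimizes $R$, and we assume the following.

- The features are bounded, and $d$ has finite moments of all orders.
- The conditional density $f(\cdot\mid x)$ is uniformly bounded, and is continuous at $x'q^*$.
- The matrix $H=(c_o+c_u)\,\mathbb E[f(x'q^*\mid x)\,xx']$ is positive definite.

Define the marginal cost $s_q=(c_o+c_u)\mathbf 1\{d<x'q\}-c_u$, and put $s^*=s_{q^*}$. Then $\nabla R(q)=\mathbb E[s_qx]$, and $H$ is the Hessian of $R$ at $q^*$.

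We write $X_t=O_*(r_t)$ if $\limsup_t\mathbb E|X_t/r_t|^p<\infty$ for every $p\ge1$. An event is *negligible* if its probability is $O(t^{-p})$ for every $p$.

### 2.1 Model-based candidates

An estimate-then-optimize (ETO) policy fits a demand model and uses the fitted quantile. Elmachtoub et al. (2023) compare its asymptotic regret with that of data-driven policies. We need only the following smoothness properties.

**Definition 1 (Regular).** A candidate $q^{(i)}$ is regular, with limit $\bar q_i$ and mean-zero influence function $\psi_i(d,x)\in\mathbb R^k$, if
$$q^{(i)}(D_t)=\bar q_i+\frac1t\sum_{j=1}^t\psi_i(d_j,x_j)+O_*(1/t)$$
and, for every $\varepsilon>0$, outside a negligible event,
$$\big|t\big(q^{(i)}(D_t)-q^{(i)}(D_{-j})\big)-\psi_i(d_j,x_j)\big|\le\varepsilon\Psi(d_j,x_j)\quad\text{for all }j.$$
Here $\Psi\ge1+|\psi_i|$ is a fixed function that has finite moments of all orders and is bounded on a strip $|d-x'q^*|\le c_0$, with $c_0>0$. The candidate is *consistent* if $\bar q_i=q^*$.

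Smooth functions of sample moments are regular. Specifically, let $q^{(i)}=\Theta(\bar\phi)$, where $\bar\phi$ is the sample mean of a vector $\phi(d,x)$ that has all moments and is bounded on the strip. Suppose that $\Theta$ is twice continuously differentiable near $\mathbb E\phi$, and that each moment of $q^{(i)}(D_t)$ grows at most polynomially in $t$.

Taylor's formula then gives the first condition. Deleting observation $j$ subtracts $(\phi_j-\bar\phi)/(t-1)$ from $\bar\phi$, and $\max_j|\phi_j|\le\sqrt t$ outside a negligible event. The mean value theorem therefore gives the second condition, with $\Psi$ a multiple of $1+|\phi|$.

**Definition 2 (Optimism).** The optimism of a regular candidate is $a_i=-\mathbb E[s^*x'\psi_i]$.

For a consistent regular candidate, $a_i/t$ is the leading difference between its average leave-one-out cost and its average training cost. Its regret is $\operatorname{tr}(H\operatorname{Cov}\psi_i)/(2t)+o(1/t)$.

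### 2.2 The data-driven candidate

In the i.i.d. demand case, sample average approximation (SAA) orders the order statistic $d_{(\lceil\tau t\rceil)}$. Besbes and Mouchtaki (2023) analyze its worst-case performance. With $f^*=f(q^*)$, its limit is $q^*$, and its influence function and asymptotic variance are
$$\psi_S=\frac{\tau-\mathbf 1\{d<q^*\}}{f^*},\qquad \sigma_S^2=\frac{\tau(1-\tau)}{(f^*)^2}.$$
Its regret is asymptotic to $H\sigma_S^2/(2t)$.

SAA is not regular, because deleting an observation moves it by a random spacing. Let
$$n=\lceil\tau(t-1)\rceil,\qquad Y_t=\sqrt t\,(d_{(n)}-q^*),\qquad \xi_t=tf^*(d_{(n+1)}-d_{(n)}).$$
Both $Y_t$ and $\xi_t$ are $O_*(1)$. They converge jointly in law to independent variables $Y\sim N(0,\sigma_S^2)$ and $\xi\sim\mathrm{Exp}(1)$. These standard facts follow from the quantile transform and the representation of uniform order statistics as ratios of exponential sums.

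## 3 Regret of Policy Averaging for the Newsvendor Problem

We take the weight bounds in the form $L=-W$, $U=1+W$ used in the experiments of Cui et al. (2025). Unless stated otherwise,
$$W=W_t\to\infty,\qquad W=o(\sqrt t).$$

**Procedure 1 (Cui et al., 2025).**

1. Let $\Omega=\{\omega\in\mathbb R^m:\sum_i\omega_i=1,\ -W\le\omega_i\le1+W\}$.
2. Choose $\hat\omega\in\Omega$ to minimize $\sum_{j=1}^tC\big(\sum_i\omega_i\,x_j'q^{(i)}(D_{-j})-d_j\big)$.
3. Use the policy $\hat q=\sum_i\hat\omega_i\,q^{(i)}(D_t)$.

The regret is $\mathrm{Reg}_t=\mathbb E R(\hat q)-R(q^*)$. The distribution and the candidates are fixed as $t$ grows. All results hold for every measurable way of breaking ties in Step 2.

### 3.1 The i.i.d. demand case

We begin with two candidates that estimate the same correct order quantity.

**Proposition 1.** *In the i.i.d. demand case, let $m=2$, and let the first candidate be regular and consistent. Consider either of the following cases.*

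*(a) The second candidate is regular and consistent, and $\operatorname{Var}(\psi_1-\psi_2)>0$. Put $b=|a_1-a_2|/H$.*

*(b) The second candidate is SAA, and $\psi_1$ is not almost surely a multiple of $\psi_2=\psi_S$. Put $b=|a_1/H-\sigma_S^2\xi|$, where $\xi\sim\mathrm{Exp}(1)$.*

*Then*
$$\lim_{t\to\infty}\frac{t\,\mathrm{Reg}_t}{\sqrt W}=\frac{4H\,\mathbb E[b^{3/2}]}{3\sqrt{2\pi\operatorname{Var}(\psi_1-\psi_2)}}.$$

The limit is positive in case (a) if $a_1\ne a_2$, and is always positive in case (b). Consequently, Proposition 1 of Cui et al. (2025) cannot be strengthened to a comparison of regrets, even with an arbitrary constant factor and with the worst candidate as the benchmark. With $W=t^\alpha$, the regret has order $t^{-1+\alpha/2}$, and the exponent approaches $-3/4$ as $\alpha$ approaches $1/2$.

**Remark 1.** The rate has a simple informal explanation. Let $X=\sqrt t\,(q^{(1)}-q^{(2)})$. Up to smaller terms, shifting a large weight $w$ between the candidates changes the objective in Step 2 by $H(wX)^2/2\pm Hbw$. The best admissible shift moves the order by about $\min(b/|X|,\,W|X|)/\sqrt t$. Samples with $|X|$ of order $W^{-1/2}$ have probability of order $W^{-1/2}$, and each produces regret of order $W/t$.

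### 3.2 The feature-based demand case

We now allow any $k\ge1$ and $m\ge2$, and we allow misspecified candidates. Let $\mathcal A$ be the affine hull of $\bar q_1,\dots,\bar q_m$.

**Proposition 2.** *Suppose that all candidates are regular and that:*

- *$q^*\in\mathcal A$ and $\mathcal A\ne\mathbb R^k$;*
- *some $v\in\mathbb R^m$ satisfies $\sum_iv_i=0$, $\sum_iv_i\bar q_i=0$ and $\sum_iv_ia_i\ne0$;*
- *the vector $(\psi_2-\psi_1,\dots,\psi_m-\psi_1)\in\mathbb R^{k(m-1)}$ has a nonsingular covariance matrix.*

*Then*
$$\mathrm{Reg}_t=\begin{cases}\Theta(\sqrt W/t),&m=k+1,\\[2pt] \Theta((\log W)/t),&m=k\text{ or }m=k+2,\\[2pt] \Theta(1/t),&\text{otherwise.}\end{cases}$$

The second assumption holds whenever two candidates have the same limit and different optimism. If all candidates are consistent, then the first assumption is automatic, and the second says that the $a_i$ are not all equal.

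**Remark 2.** The differences between candidates form a $k\times(m-1)$ random matrix. Near-agreement corresponds to a small singular value, which is most likely when this matrix is square. The proof also shows that $\sqrt t\,(\hat q-q^*)$ is bounded in probability in all three cases. Thus, medians and interquartile ranges across replications do not reveal the divergence.

The next result covers limits that are in general position.

**Proposition 3.** *Suppose that each candidate is regular or, in the i.i.d. demand case, is SAA. Suppose also that $q^*\in\mathcal A$.*

*(a) If $\dim\mathcal A=\min(k,m-1)$, then $\mathrm{Reg}_t=O(1/t)$.*

*(b) If $\mathcal A=\mathbb R^k$, then*
$$\sqrt t\,(\hat q-q^*)=-\frac{H^{-1}}{\sqrt t}\sum_{j=1}^ts_j^*x_j+o_p(1),\qquad t\,\mathrm{Reg}_t\to\tfrac12\operatorname{tr}\big(H^{-1}\mathbb E[(s^*)^2xx']\big).$$

The expansion in part (b) is the usual one for empirical risk minimization over linear policies, and it does not involve the candidates. For $k=1$, the condition $\mathcal A=\mathbb R$ is the distinct-limits assumption in Proposition 2 of Cui et al. (2025). Under that assumption, even an efficient model-based candidate gives no first-order improvement over SAA.

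Taking $k=1$ in Propositions 2 and 3 gives the following result, since a constant order is a regular candidate.

**Corollary 1.** *In the i.i.d. demand case, take $m$ consistent regular candidates whose optimisms are not all equal and which satisfy the covariance condition of Proposition 2. The regret has order $\sqrt W/t$ for $m=2$, order $(\log W)/t$ for $m=3$, and order $1/t$ for $m\ge4$. If a constant order different from $q^*$ is added to these candidates, or to either pair in Proposition 1, then $t\,\mathrm{Reg}_t\to H\sigma_S^2/2$.*

## 4 Examples

### 4.1 The i.i.d. demand case

Take $d\sim N(60,10^2)$, $c_o=1$ and $c_u=3$, as in the simulations of Cui et al. (2025). Let $z$ be the standard normal $\tau$-quantile. The normal ETO policy orders the sample mean plus $z$ sample standard deviations. It is regular and consistent, and its influence function is quadratic in $d$. Proposition 1(b) therefore applies, with
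$$a_1/H=\operatorname{Var}\psi_1=100(1+z^2/2),\qquad \operatorname{Var}(\psi_1-\psi_S)=\sigma_S^2-\operatorname{Var}\psi_1.$$
Evaluating the formulas gives the following rounded constants.

| Policy | Asymptotic regret |
|---|---|
| Normal ETO | $7.8/t$ |
| SAA | $11.8/t$ |
| PAA of ETO and SAA | $17.4\sqrt W/t$ |
| PAA of ETO, SAA and a wrong constant order | $11.8/t$ |

These are asymptotic statements. The choice $W=(\log t)/15$ in Cui et al. (2025) gives $W<0.36$ for $t\le200$, so the table does not predict the outcome of their experiments.

### 4.2 The feature-based demand case

The assumptions of Proposition 2 can be met for every $k\ge1$ and $m\ge2$. Let $x$ be uniform on the coordinate vectors of $\mathbb R^k$, representing $k$ market segments. In each segment, demand is exponential with mean one, which the candidates must estimate.

Put $\theta=-\log(1-\tau)$. In a segment with $i$th sample moment $\hat\mu_i$, candidate $i$ orders $\theta(\hat\mu_i/i!)^{1/i}$. It orders zero in a segment with no data. These candidates are regular and consistent, with
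$$\psi_i=\frac{k\theta}{i}\Big(\frac{d^i}{i!}-1\Big)x,\qquad a_1-a_2=\frac{kc_o\theta^2(2-\theta)}4.$$
The polynomials have distinct degrees and the segments are disjoint, so the covariance condition holds. Hence Proposition 2 applies whenever $\theta\ne2$. If the segments are the seven days of the week, then six or ten candidates give regret of order $1/t$, whereas eight give order $\sqrt W/t$.

## 5 Extensions

The proofs of Propositions 2 and 3 use only that $\Omega$ is convex and compact and lies between two balls, within its hyperplane, with radii proportional to $W$. They therefore apply to any bounds $L$ and $U$ for which $|L|$ and $U$ are both of order $W$.

The growth of $W$ is essential for the divergence. Suppose that $W$ is fixed and that some admissible weights combine the limits to give $q^*$. Lemma 1 below remains valid. Setting $v=0$ in (1), and using (2) and (3), gives $\mathrm{Reg}_t=O(1/t)$ for every $k$ and $m$.

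## 6 Concluding Remarks

Growing weight bounds allow policy averaging to correct misspecified candidates. We have determined what this freedom costs when nondegenerate regular candidates are already correct. The cost is a factor of order $\sqrt W$ at $m=k+1$, a factor of order $\log W$ at the two neighboring values, and a constant elsewhere. When the candidates' limits span the policy space, the divergence disappears, as does any first-order benefit from their models.

For a manager, close agreement between two credible policies is a reason to keep the weights bounded. Several cases remain open. These include singular covariance matrices, nonsmooth feature-based candidates such as quantile regression, and validation batches of more than one observation.

## Appendix A: Proofs

The letters $K$ and $c$ denote positive constants that do not depend on $t$ and may change between lines. We take $t$ sufficiently large. Besides the Berry–Esseen theorem, we use two published results.

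**(E)** For a uniformly bounded, suitably measurable VC class of functions, the empirical process $\sqrt t\,(P_t-P)$ has supremum norm $O_*(1)$ and is asymptotically equicontinuous in $L^2(P)$ (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.5.2).

**(B)** Let $S_t$ be $t^{-1/2}$ times a sum of $t$ i.i.d. centered vectors with finite fourth moments and nonsingular covariance. Then $S_t$ can be coupled with a centered Gaussian vector $\Gamma$ of the same covariance so that $\mathbb E|S_t-\Gamma|^2=O(1/t)$ (Bonis, 2020, Theorem 1).

### Appendix A1: Optimality Conditions

In all three propositions, $q^*\in\mathcal A$. Fix $\omega^0$ with $\sum_i\omega^0_i=1$ and $\sum_i\omega_i^0\bar q_i=q^*$. Let $V=\{v\in\mathbb R^m:\sum_iv_i=0\}$. The set $\Omega-\omega^0$ contains the ball of radius $W/2$ in $V$, and lies in the ball of radius $2mW$.

Define the linear map $Z:V\to\mathbb R^k$ by $Zv=\sqrt t\sum_iv_iq^{(i)}(D_t)$, and put
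$$\hat v=\hat\omega-\omega^0,\qquad y=Z\hat v,\qquad u=\sqrt t\,(\hat q-q^*),\qquad z_0=u-y.$$
The vector $z_0$ is the scaled error of the fixed combination $\omega^0$, so $z_0=O_*(1)$. All moments of $u$ and $y$ grow at most polynomially in $t$. Negligible events therefore contribute $o(1)$ to these moments and to $t\,\mathrm{Reg}_t$.

**Lemma 1.** *There are $G\in\mathbb R^k$, $A\in\mathbb R^m$ and $T=O_*(1)$, with $T\ge1+|z_0|$, such that*
$$G'(Zv-y)+A'(v-\hat v)\ge0\qquad\text{for all }v\in\Omega-\omega^0.\tag{1}$$
*For every $\varepsilon\in(0,1)$, outside a negligible event,*
$$|G-Hy|\le\varepsilon|y|+T,\qquad\begin{cases}|A_i-a_i|\le\varepsilon&\text{for a regular candidate},\\ |A_i-H\sigma_S^2\xi_t|\le\varepsilon\xi_t&\text{for SAA.}\end{cases}\tag{2}$$
*Moreover,*
$$t\,\mathrm{Reg}_t=\big(\tfrac12+o(1)\big)\,\mathbb E[u'Hu]+o(1).\tag{3}$$

*Proof.* Let $\zeta_{ij}=x_j'\big(q^{(i)}(D_t)-q^{(i)}(D_{-j})\big)$. The optimality condition for the convex problem in Step 2 provides subgradients
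$$s_j\in\partial C\Big(x_j'\hat q-\sum_i\hat\omega_i\zeta_{ij}-d_j\Big)$$
for which (1) holds with
$$G=t^{-1/2}\sum_js_jx_j,\qquad A_i=-\sum_js_j\zeta_{ij}.$$

For SAA, the leave-one-out order is $d_{(n+1)}$ if $d_j\le d_{(n)}$, and is $d_{(n)}$ otherwise. Hence
$$\zeta_{ij}=\frac{\xi_t}{tf^*}\big(\chi-\mathbf 1\{d_j\le d_{(n)}\}\big),\qquad\chi=\lceil\tau t\rceil-n\in\{0,1\}.\tag{4}$$
Take a common envelope $\Psi$ for the regular candidates, and write $\Psi_j=\Psi(d_j,x_j)$. By Definition 1 and (4), outside a negligible event,
$$\Big|\sum_i\omega_i\zeta_{ij}\Big|\le h_t\Psi_j\quad\text{for all }j\text{ and }\omega\in\Omega,\qquad\text{where }h_t=O_*\big((1+W)/t\big).$$

Let $T_0$ be the supremum norm of the empirical process over the coordinates of $s_qx$ and the indicators $\mathbf 1\{|d-x'q|\le h\Psi\}$, for $q\in\mathbb R^k$ and $h\ge0$. These are bounded classes built from half-spaces in $(d,x,\Psi)$, so $T_0=O_*(1)$ by (E). For $q$ near $q^*$, we also have
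$$P(|d-x'q|\le h\Psi)\le P(|d-x'q|\le Kh)+P(h\Psi>c_0/2)\le Kh.\tag{5}$$
Here we use the bound on $\Psi$ in the strip, the bounded density, and Markov's inequality.

*Consistency.* Let $R_t$ be the average training cost. Comparing $\hat\omega$ with $\omega^0$, and using the Lipschitz property of $C$, gives
$$R_t(\hat q)-R_t(q^*)\le\frac{Kh_t}{t}\sum_j\Psi_j+\frac{K|z_0|}{\sqrt t}=O_*(t^{-1/2}).$$
Integrating subgradients along the segment from $q^*$ to $\hat q$ then yields
$$R(\hat q)-R(q^*)\le O_*(t^{-1/2})+KT_0|\hat q-q^*|/\sqrt t.$$
By convexity and $H\succ0$, the left side is at least $c_\varepsilon|\hat q-q^*|$ when $|\hat q-q^*|\ge\varepsilon$. This event is therefore negligible for every $\varepsilon>0$. The second-order expansion of $R$ at $q^*$ now gives (3).

*The vector $G$.* We have $s_j=s_{\hat q}(d_j,x_j)$ unless $|d_j-x_j'\hat q|\le h_t\Psi_j$. By (5) and the definition of $T_0$,
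$$|G-\sqrt t\,\nabla R(\hat q)|\le K(\sqrt t\,h_t+T_0)=O_*(1).\tag{6}$$
Consistency gives $|\sqrt t\,\nabla R(\hat q)-Hu|\le\varepsilon|u|$ outside a negligible event. Since $u=y+z_0$, the first bound in (2) follows, with a $T$ that does not depend on $\varepsilon$.

*The vector $A$.* Fix $\varepsilon'>0$. Outside a negligible event, $s_j\ne s_j^*$ implies $|d_j-x_j'q^*|\le\varepsilon'\Psi_j$. By (5), at most a fraction $K\varepsilon'$ of the indices have this property. The Cauchy–Schwarz inequality gives
$$\frac1t\sum_j|s_j-s_j^*|\Psi_j\le K\sqrt{\varepsilon'}.$$
A fixed deviation of a sample mean from its expectation is negligible when all moments exist. For a regular candidate, Definition 1 now shows that $A_i$ is within $\varepsilon$ of $-\mathbb E[s^*x'\psi_i]$, provided that $\varepsilon'$ is small.

For SAA, the same estimate shows that $t^{-1}\sum_js_j$ is arbitrarily close to zero, and that $t^{-1}\sum_js_j\mathbf 1\{d_j\le d_{(n)}\}$ is arbitrarily close to $\tau c_o$. The claim follows from (4), because $\tau c_o/f^*=H\sigma_S^2$. ∎

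Let $r=\min(k,m-1)$, and let $\sigma(Z)$ denote the $r$th largest singular value of $Z$.

**Lemma 2.** *Outside a negligible event,*
$$|y|\le KT+K(1+|A|)\min\big(1/\sigma(Z),\sqrt W\big).\tag{7}$$

*Proof.* Let $Z':\mathbb R^k\to V$ be the adjoint of $Z$. In (1), take $v$ of length $W/2$ in the direction of $-Z'G$, or $v=0$ if $Z'G=0$. This gives
$$\frac W2|Z'G|+G'y\le3mW|A|.\tag{8}$$
By (2) with small $\varepsilon$, either $|y|\le KT$ or $G'y\ge c|y|^2$. In the latter case, (8) implies both $|y|^2\le KW|A|$ and $|Z'G|\le6m|A|$. If $\sigma(Z)>0$, then $y=Z\tilde v$ for some $\tilde v\in V$ with $|\tilde v|\le|y|/\sigma(Z)$. Therefore
$$c|y|^2\le G'Z\tilde v\le6m|A|\,|y|/\sigma(Z).$$
Together these bounds give (7). ∎

### Appendix A2: Proof of Proposition 1

Take $\omega^0=(\frac12,\frac12)$ and write $v=(w,-w)$, where $|w|\le\bar W=W+\frac12$. Put $X=\sqrt t\,(q^{(1)}-q^{(2)})$ and $\tilde A=A_1-A_2$. Then $y=\hat wX$, and (1) becomes
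$$(GX+\tilde A)(w-\hat w)\ge0\qquad\text{for all }|w|\le\bar W.$$

Suppose that $X\ne0$. We always have $|y|\le\bar W|X|$, and the choice $w=0$ gives $Gy\le|\tilde A||y|/|X|$. Conversely, either $|y|=\bar W|X|$, or $\hat w$ is interior and $|G|=|\tilde A|/|X|$.

Define $J(b,z)=\min(b/|z|,\bar W|z|)$, with $J(b,0)=0$. By (2), for every $\varepsilon\in(0,1)$, outside a negligible event,
$$(1-\varepsilon)J(|\tilde A|/H,X)-KT\le|y|\le(1+\varepsilon)J(|\tilde A|/H,X)+KT.\tag{9}$$
This also holds when $X=0$.

In case (a), set $\xi_t=\xi=0$. In both cases, regard $b$ as a function of $\xi$. By (2), $|\tilde A|/H$ lies between $(b(\xi_t)-\varepsilon(1+\xi_t))_+$ and $b(\xi_t)+\varepsilon(1+\xi_t)$ outside a negligible event. Let $\delta^2=\operatorname{Var}(\psi_1-\psi_2)$. We claim that every continuous $g\ge0$ of at most linear growth satisfies
$$W^{-1/2}\,\mathbb E\,J(g(\xi_t),X)^2\to\frac{8\,\mathbb E[g(\xi)^{3/2}]}{3\delta\sqrt{2\pi}}.\tag{10}$$
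Since $J$ is nondecreasing in its first argument and $T,z_0$ are bounded in $L^2$, the proposition follows from (3), (9) and (10) by letting $\varepsilon\downarrow0$.

To prove (10), we use three properties of $J$.

1. The function $J(b,\cdot)$ is $\bar W$-Lipschitz. Changing $X$ by $O_*(t^{-1/2})$ therefore changes $J$ by $o(1)$ in $L^2$.
2. The function $J(b,\cdot)^2$ has total variation $4b\bar W$. An error of $O(t^{-1/2})$ in the distribution function of $X$ therefore changes its expectation by $O(bW/\sqrt t)$.
3. For any density $p$,
$$\bar W^{-1/2}\!\int J(b,z)^2p(z)\,dz=\int\min(b^2/z^2,z^2)\,p(z/\sqrt{\bar W})\,dz,$$
and $\int\min(b^2/z^2,z^2)\,dz=\frac83b^{3/2}$.

In case (a), replace $X$ by $t^{-1/2}\sum_j(\psi_1-\psi_2)(d_j)$. The Berry–Esseen theorem and dominated convergence give (10).

In case (b), replace $X$ by $S_t-Y_t$, where $S_t=t^{-1/2}\sum_j\psi_1(d_j)$. Condition on $d_{(n)}$ and $d_{(n+1)}$, which lie in any fixed neighborhood of $q^*$ outside a negligible event. Up to order, the other observations are $n-1$ independent draws from the demand law below $d_{(n)}$ and $t-n-1$ independent draws from the law above $d_{(n+1)}$.

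Put $\beta=\mathbb E[\psi_1\psi_S]=a_1/H$. The conditional variance of $S_t$ converges to
$$\sigma_c^2=\mathbb E\operatorname{Var}\big(\psi_1\mid\mathbf 1\{d<q^*\}\big)=\operatorname{Var}\psi_1-\beta^2/\sigma_S^2>0,$$
and exceeds $\sigma_c^2/2$ outside a negligible event.

For the conditional mean, let $F$ be the demand distribution function and $M(z)=\mathbb E[\psi_1\mathbf 1\{d<z\}]$. Both are Lipschitz near $q^*$, and $M(q^*)=-f^*\beta$. Since $n=\tau t+O(1)$ and the spacing is $O_*(1/t)$, the conditional mean of $S_t$ is
$$\sqrt t\,M(d_{(n)})\Big(\frac{\tau}{F(d_{(n)})}-\frac{1-\tau}{1-F(d_{(n)})}\Big)+o_p(1)=\frac{\beta}{\sigma_S^2}Y_t+o_p(1).$$

The conditional third absolute moments of the summands are bounded, so the Berry–Esseen theorem applies conditionally, with error $O(t^{-1/2})$. Let $p_c$ be the $N(0,\sigma_c^2)$ density. By properties 2 and 3, the conditional expectation of $W^{-1/2}J^2$ is at most $K(1+\xi_t)^{3/2}$ outside a negligible event, and converges in law to
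$$\tfrac83\,g(\xi)^{3/2}\,p_c\big((\beta/\sigma_S^2-1)Y\big).$$
The bound gives uniform integrability. Finally, $\xi$ and $Y$ are independent, and
$$\sigma_c^2+(\beta/\sigma_S^2-1)^2\sigma_S^2=\delta^2.$$
Hence $\mathbb E\,p_c((\beta/\sigma_S^2-1)Y)=1/(\delta\sqrt{2\pi})$, which proves (10). ∎

### Appendix A3: Proof of Proposition 2

Let $\gamma=|m-1-k|$, and define $\Delta:V\to\mathbb R^k$ by $\Delta v=\sum_iv_i\bar q_i$. By Definition 1 and (B), on an enlarged probability space,
$$\tilde Z=\sqrt t\,\Delta+\Gamma\quad\text{satisfies}\quad\mathbb E\|Z-\tilde Z\|^2=O(1/t).\tag{11}$$
Here $\|\cdot\|$ is the operator norm. In orthonormal coordinates, the entries of $\Gamma$ are centered and jointly Gaussian, with a fixed nonsingular covariance matrix.

**Upper bound.** We use the standard distance-to-subspace argument; see Rudelson and Vershynin (2009). After transposing if necessary, $\tilde Z$ has $r$ columns in $\mathbb R^{r+\gamma}$. If $\sigma(\tilde Z)\le h$, then some column is within $\sqrt r\,h$ of the span of the others. That span has codimension at least $\gamma+1$. Conditionally on the others, the column is Gaussian with covariance at least $cI$. Hence, whatever its mean,
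$$P(\sigma(\tilde Z)\le h)\le Kh^{\gamma+1}.\tag{12}$$
It follows that
$$\mathbb E\min\big(\sigma(\tilde Z)^{-2},W\big)\le1+K\int_1^Wz^{-(\gamma+1)/2}\,dz.$$
The right side has order $\sqrt W$, $\log W$ or $1$ for $\gamma=0$, $\gamma=1$ or $\gamma\ge2$, respectively.

The function $\min(1/\sigma(\cdot),\sqrt W)$ is $W$-Lipschitz in operator norm. By (11), replacing $\tilde Z$ with $Z$ changes it by $O(W/\sqrt t)=o(1)$ in $L^2$. Since $|A|\le K$ outside a negligible event, (7) and (3) give the upper bounds.

**Lower bound.** We construct an event on which the candidates nearly agree in a direction that changes the optimism.

*Step 1: Coordinates.* Let $a=(a_1,\dots,a_m)$ and $V_0=\ker\Delta$. The first two assumptions give $\operatorname{rank}\Delta\le r-1$, so $\dim V_0\ge m-r$. They also show that $a$ has a nonzero projection on $V_0$. Let $e_0$ be the unit vector along this projection, and put $\alpha=a'e_0>0$.

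Choose a subspace $N\subset V_0$ of dimension $m-1-r$ that is orthogonal to $e_0$. Then $a$ is orthogonal to $N$. Let $E=\operatorname{span}(e_0)\oplus N$, and let $V_1$ be its orthogonal complement in $V$. Thus $\dim V_1=r-1$, and $\tilde Z=\Gamma$ on $E$.

The argument for (12) also applies to $\tilde Z|_{V_1}$. Hence there are constants $c_1\in(0,1)$ and $K_1$ such that, with probability at least $1/2$,
$$|\tilde Zv|\ge c_1|v|\ \text{ for all }v\in V_1,\qquad\|\Gamma|_{V_1}\|\le K_1.\tag{13}$$
This condition is vacuous if $r=1$. Let $\Pi$ be the orthogonal projection onto $(\tilde ZV_1)^\perp$, which has dimension $k-r+1$ under (13). Put $\rho=|\Pi\Gamma e_0|$.

*Step 2: The event.* For a constant $\eta\in(0,1)$ to be chosen below, let $\mathcal F$ be the event that (13) holds and
$$\|(I-\Pi)\Gamma|_E\|\le\eta c_1,\qquad\|\Pi\Gamma|_N\|\le\eta\rho,\qquad W^{-1/2}\le\rho\le c_1.$$
Condition on $\Gamma|_{V_1}$ satisfying (13). Then $\Pi$ is fixed, and $\Gamma|_E$ is Gaussian with bounded mean and a fixed nonsingular covariance. Its density is therefore bounded below on maps of norm at most $3$. The blocks $(I-\Pi)\Gamma|_E$, $\Pi\Gamma|_N$ and $\Pi\Gamma e_0$ are orthogonal coordinates for this map.

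If $m-1\le k$, then $N=\{0\}$, and $\rho$ is the length of a vector in $\mathbb R^{\gamma+1}$. If $m-1>k$, then $\rho$ is the absolute value of a scalar, and $\Pi\Gamma|_N$ ranges over a ball of radius $\eta\rho$ in $\mathbb R^\gamma$. In both cases, for every interval $I_0\subset[W^{-1/2},c_1]$,
$$P(\mathcal F,\ \rho\in I_0)\ge c\int_{I_0}z^\gamma\,dz,\tag{14}$$
where $c$ may depend on $\eta$.

*Step 3: Geometry on the event.* Write $v=\lambda e_0+\nu+v_1$, with $\nu\in N$ and $v_1\in V_1$. Applying $\Pi$ and $I-\Pi$ to $\tilde Zv$ gives, on $\mathcal F$,
$$\rho|\lambda|\le|\tilde Zv|+\eta\rho|v|,\qquad c_1|v_1|\le|\tilde Zv|+\eta c_1|v|.$$
Since $a'\nu=0$ and $\rho\le c_1$,
$$|a'v|\le2|a|\big(|\tilde Zv|/\rho+\eta|v|\big).$$
Next, choose $v_2\in V_1$ with $\tilde Zv_2=(I-\Pi)\Gamma e_0$. By (13), $|v_2|\le\eta$. The vector $e=e_0-v_2$ satisfies $|\tilde Ze|=\rho$ and $|e|\le2$.

Let $\mathcal F'$ be the part of $\mathcal F$ on which $\|Z-\tilde Z\|\le\eta W^{-1/2}$ and (2) holds with $\varepsilon=\eta$. By (11) and Markov's inequality,
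$$P(\mathcal F\setminus\mathcal F')=O(W/t).\tag{15}$$
On $\mathcal F'$, we have $\|Z-\tilde Z\|\le\eta\rho$. Therefore, with $K$ independent of $\eta$,
$$|Ze|\le3\rho,\qquad A'e\ge\alpha-K\eta,\qquad|A'\hat v|\le K\big(|y|/\rho+\eta W\big).$$

*Step 4: The policy error.* The vector $v=-We/4$ is admissible in (1). It gives
$$|G|(\rho W+|y|)\ge A'\hat v+\frac W4A'e\ge\Big(\frac\alpha4-K\eta\Big)W-\frac{K|y|}\rho.$$
Fix $\eta$ so that $K\eta\le\alpha/8$, and put $c_2=\min(1,\alpha/(16K))$. If $|y|\le c_2\rho W$, the last display gives $|G|\ge\alpha/(32\rho)$. Otherwise, $|y|>c_2\rho W\ge c_2/\rho$, because $\rho^2W\ge1$. Since $|G|\le K|y|+T$ and $|y|\le|u|+T$, both cases imply
$$|u|+T\ge c_3/\rho\qquad\text{on }\mathcal F',\tag{16}$$
for a constant $c_3>0$.

*Step 5: Integration.* On $\mathcal F$, we have $\rho^{-2}\le W$. By (14), (15) and (16),
$$\mathbb E(|u|+T)^2\ge c\int_{W^{-1/2}}^{c_1}z^{\gamma-2}\,dz-O(W^2/t).$$
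The last term is $o(1)$, and $\mathbb ET^2$ is bounded. Thus $\mathbb E|u|^2\ge c\sqrt W$ for $\gamma=0$, and $\mathbb E|u|^2\ge c\log W$ for $\gamma=1$.

For $\gamma\ge2$, fix a small $h\in(0,c_1)$. For large $t$, (14) and (15) give $P(\mathcal F',\rho\le h)\ge ch^{\gamma+1}$. Since $T=O_*(1)$, we also have $P(T>c_3/(2h))\le Kh^{\gamma+2}$. For $h$ small enough, (16) shows that $|u|\ge c_3/(2h)$ with probability bounded away from zero. Hence $\mathbb E|u|^2\ge c$. In each case, (3) completes the proof. ∎

### Appendix A4: Proof of Proposition 3

(a) The map $\Delta v=\sum_iv_i\bar q_i$ on $V$ has rank $r$, and $Z=\sqrt t\,\Delta+O_*(1)$. Thus $\sigma(Z)\ge c\sqrt t$ outside a negligible event. By (2) and (7), both $y$ and $u$ are $O_*(1)$. Equation (3) gives $\mathrm{Reg}_t=O(1/t)$.

(b) Now $r=k$, and part (a) applies. By (2), both $G$ and $A$ are $O_p(1)$, so (8) gives $|Z'G|=O_p(1)$. Since $|Z'G|\ge\sigma(Z)|G|$, we obtain $G=o_p(1)$.

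Consider again the two empirical process terms that were bounded by $T_0$ in (6). The first is evaluated at the set $\{|d-x'\hat q|\le h_t\Psi\}$, whose probability tends to zero by (5). The second is evaluated at $s_{\hat q}x$, which tends to $s^*x$ in $L^2(P)$. Also, $\sqrt t\,h_t=o_p(1)$. Asymptotic equicontinuity in (E) therefore sharpens (6) to
$$G=\frac1{\sqrt t}\sum_js_j^*x_j+Hu+o_p(1).$$
This proves the stated expansion. The central limit theorem gives
$$u\Rightarrow N\big(0,\ H^{-1}\mathbb E[(s^*)^2xx']H^{-1}\big).$$
Because $u=O_*(1)$, its second moments converge, and (3) gives the limit of $t\,\mathrm{Reg}_t$. ∎
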